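\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{theorem}{Theorem}

\title{Linear Separability in Transport Space: A Projection Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A class of images is often modeled as the set of deformations of one template. A theorem of Cattell and Rohde states that two such classes are linearly separable after the linear optimal transport transform, provided the deformations are closed under inversion, composition, and weighted sums whose weights add up to one. We give a three-step proof of this theorem as stated. The hypotheses force every deformation to be a translation, so the transformed classes are parallel affine spaces, and one orthogonal projection gives the separating hyperplane of largest margin. We also settle the variant in which only non-negative weights are allowed, which may be the intended one. That variant is false in dimension two and higher, already for Gaussian images. In those dimensions it holds for all templates exactly when the deformations are made of translations and isotropic scalings.
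\end{abstract}

\section{Introduction}
\label{sec:introduction}

Images of cells, organs or galaxies record how some non-negative quantity is spread over space, and two images of the same kind of object often differ mainly by a displacement of that quantity. The linear optimal transport (LOT) transform \citep{wang2013} is designed for such data. It replaces each image by the optimal transport map from a fixed reference, so that linear methods act on displacements instead of intensities.

\citet{park2018} proved that, for one-dimensional signals, this representation makes classes generated by a convex group of deformations linearly separable. \citet{kolouri2016} carried the result to images through the Radon transform. The main theorem of \citet[Theorem 2]{cattell2018} is a version for the LOT transform in any dimension. Its proof assumes that two convex hulls meet and reaches a contradiction through a \emph{composition property}, which says that deforming an image composes its optimal map with the deformation.

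Later work streamlined this argument and exposed its limits. \citet{aldroubi2021} and \citet{moosmuller2023} showed that a convex set of deformations with the composition property generates a convex set of transforms. The latter authors then obtain a hyperplane from the Hahn--Banach theorem when one class is closed and the other is compact, and \citet{khurana2023} treat certain shears along the same lines. This is the simplest earlier argument that we know of. However, \citet{aldroubi2021} also showed that, in dimension $d\geq2$, only translations, isotropic scalings and their compositions have the composition property for every image. The original proof therefore rests on a lemma that is false in general, and the later results apply only once the property has been checked for the deformations at hand.

Here we prove the theorem of Cattell and Rohde directly. Their closure condition places no sign restriction on the weights, and we observe that a whole line of gradients of convex functions through the identity can only consist of translations. What remains is linear algebra. The effect of a translation on the transform is well known \citep{park2018,cattell2018}, and translation directions are projected out in the subspace classifier of \citet{shifat2024}. Our contribution to the proof is the reduction to this case.

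The original proof uses only positive weights, so its authors may have meant the weaker hypothesis of closure under convex combinations. The theorem cannot be proved under that hypothesis: we give a counterexample, and we determine exactly which groups of deformations still give separation for all templates.

\subsection{Overview}

Section \ref{sec:preliminaries} recalls Brenier's theorem, and Section \ref{sec:transform} uses it to define the transform. No other result from optimal transport is needed. Section \ref{sec:properties} states the separability theorem and then treats non-negative weights. Section \ref{sec:discussion} compares the proof with earlier ones. The whole proof of the main theorem is Appendix \ref{app:main}, and the other two appendices concern only the variant.

\section{Definitions and preliminaries}
\label{sec:preliminaries}

An \emph{image} is a probability density on $\RR^d$ with finite second moment. Densities that agree almost everywhere are identified. We fix a reference image $I_0$ and write $d\sigma=I_0(x)\,dx$. The notation $f_\#I_0=I$ means that $\sigma(f^{-1}(A))=\int_A I(y)\,dy$ for every Borel set $A$.

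For a $C^1$ diffeomorphism $h$, we write $J_h$ for the Jacobian matrix and $D_h$ for its determinant. If $D_h>0$, a change of variables gives $D_h\,I\circ h=(h^{-1})_\#I$. The identity map is $\id$ and the identity matrix is $\Id$.

\begin{theorem}[Brenier's Theorem]
\label{thm:brenier}
For every image $I$ there is a convex function $\phi:\RR^d\to\RR\cup\{+\infty\}$ such that $f=\nabla\phi$ is defined $\sigma$-almost everywhere and $f_\#I_0=I$. Up to $\sigma$-null sets, $f$ is the only gradient of a convex function with this property, and it is the unique minimizer of $\int|f(x)-x|^2\,d\sigma(x)$ among maps that push $I_0$ to $I$.
\end{theorem}

See \citet{brenier1991} and \citet[Theorem 2.12]{villani2003}. We call $f$ the \emph{transport map} of $I$.

\section{LOT Transform}
\label{sec:transform}

The LOT transform of an image $I$ with transport map $f$ is
\begin{equation}
  \hat I(x)=(f(x)-x)\sqrt{I_0(x)}.
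  \label{eq:lot}
\end{equation}
It lies in $L^2(\RR^d;\RR^d)$, whose inner product and norm we denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The transform is injective, because $\hat I$ determines $f$ up to a $\sigma$-null set and $I=f_\#I_0$.

\section{LOT Transform Properties}
\label{sec:properties}

\subsection{Linear Separability in LOT Space}
\label{subsec:separability}

Let $\HH$ be a non-empty set of $C^1$ diffeomorphisms of $\RR^d$, each the gradient of a convex function. Two templates $p_0$ and $q_0$ generate the classes
\begin{equation*}
  \PP=\{D_h\,p_0\circ h: h\in\HH\},\qquad
  \QQ=\{D_h\,q_0\circ h: h\in\HH\}.
\end{equation*}
Their members are taken to be images, so that the sets of transforms $\hat\PP$ and $\hat\QQ$ are defined. The classes are \emph{non-overlapping} if $q_0\notin\PP$. When $\HH$ is a group, this is the same as $\PP\cap\QQ=\emptyset$.

As in \citet[Appendix D]{cattell2018}, we call $\hat\PP$ and $\hat\QQ$ \emph{linearly separable} if their convex hulls are disjoint. We say that they are \emph{separated by a hyperplane} if there are $w\in L^2$ and $\tau\in\RR$ with $\langle w,\hat p\rangle>\tau>\langle w,\hat q\rangle$ for all $p\in\PP$ and $q\in\QQ$. The second property implies the first, and both pass to subsets of the classes.

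\begin{theorem}[Linear separability in LOT space]
\label{thm:main}
Let $\PP$ and $\QQ$ be non-overlapping, and suppose that:
\begin{enumerate}
  \item[i)] $h^{-1}\in\HH$ whenever $h\in\HH$;
  \item[ii)] $\sum_i\alpha_ih_i\in\HH$ whenever $h_1,\dots,h_n\in\HH$ and $\sum_i\alpha_i=1$;
  \item[iii)] $h_1\circ h_2\in\HH$ whenever $h_1,h_2\in\HH$.
\end{enumerate}
Then $\hat\PP$ and $\hat\QQ$ are linearly separable. In fact there are $w\neq0$ and $\tau\in\RR$ such that
\begin{equation}
  \langle w,\hat p\rangle=\tau+\tfrac12\|w\|^2,\qquad
  \langle w,\hat q\rangle=\tau-\tfrac12\|w\|^2
  \qquad\text{for all }p\in\PP,\ q\in\QQ.
  \label{eq:margin}
\end{equation}
\end{theorem}

The proof is given in Appendix \ref{app:main}. The hypotheses and the first conclusion are those of Cattell and Rohde, and Eq.~\eqref{eq:margin} is additional.

\subsection{A Counterexample for Non-Negative Weights}
\label{subsec:counterexample}

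Now replace condition ii) by the weaker condition
\begin{enumerate}
  \item[ii$'$)] $\sum_i\alpha_ih_i\in\HH$ whenever $h_1,\dots,h_n\in\HH$, $\alpha_i\geq0$ and $\sum_i\alpha_i=1$.
\end{enumerate}
The conclusion can then fail for smooth, strictly positive images. Let $d=2$, let $I_0$ be the standard Gaussian, and let $\HH$ consist of the maps $x\mapsto\Lambda x+\mu$, with $\mu\in\RR^2$ and $\Lambda$ diagonal and positive definite. These are gradients of convex quadratics, and they satisfy i), ii$'$) and iii). Put
\begin{equation*}
  S_0=\begin{pmatrix}3&1\\1&1\end{pmatrix},\qquad
  S_1=\begin{pmatrix}1&1\\1&3\end{pmatrix},\qquad
  S=\frac{S_0+S_1}{2}=\begin{pmatrix}2&1\\1&2\end{pmatrix}.
\end{equation*}
The three matrices are symmetric and positive definite. Hence $S_0x$, $S_1x$ and $Sx$ are the transport maps of the centered Gaussians $p_0$, $p_1$ and $q_0$ with covariances
\begin{equation*}
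  S_0^2=\begin{pmatrix}10&4\\4&2\end{pmatrix},\qquad
  S_1^2=\begin{pmatrix}2&4\\4&10\end{pmatrix},\qquad
  S^2=\begin{pmatrix}5&4\\4&5\end{pmatrix}.
\end{equation*}
For $\Lambda=\operatorname{diag}(1/\sqrt5,\sqrt5)$ we have $\Lambda S_0^2\Lambda=S_1^2$, so $p_1\in\PP$. Maps in $\HH$ preserve the correlation of the two coordinates, which is $2/\sqrt5$ for $p_0$ and $4/5$ for $q_0$. The classes are therefore non-overlapping. Nevertheless
\begin{equation}
  \hat q_0=\tfrac12(\hat p_0+\hat p_1),
  \label{eq:midpoint}
\end{equation}
so $\hat\PP$ and $\hat\QQ$ are not linearly separable. The step of the original proof that fails is the composition property. It would assign to $p_1$ the map $\Lambda S_0x$, which is not a gradient. Appending an identity block to each matrix gives a counterexample in every dimension $d\geq2$.

Cattell and Rohde also describe their classes as not linearly separable before the transform, although their proof does not use this. In the example, no bounded weight function separates $\PP$ from $\QQ$ in image space, since $p_0*q_0$ is an average of translates of either template.

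\subsection{Linear Separability for Non-Negative Weights}
\label{subsec:convex}

A \emph{homothety} is a map $x\mapsto\lambda x+\mu$ with $\lambda>0$ and $\mu\in\RR^d$.

\begin{theorem}[Non-negative weights]
\label{thm:convex}
Let $\HH$ satisfy i), ii$'$) and iii).
\begin{enumerate}
  \item[a)] If $d=1$, the transforms of any two non-overlapping classes are linearly separable.
  \item[b)] If $\HH$ consists of homotheties, the transforms of any two non-overlapping classes are separated by a hyperplane.
  \item[c)] Suppose that $d\geq2$ and that some member of $\HH$ is not a homothety. Let $I_0$ be positive on a compact convex set $K$ and zero outside it. Then there are boundedly supported templates $p_0$ and $q_0$ with non-overlapping classes, and an image $p_1\in\PP$, for which Eq.~\eqref{eq:midpoint} holds.
\end{enumerate}
\end{theorem}

Parts a) and b) are proved in Appendix \ref{app:convex}, and part c) in Appendix \ref{app:converse}. Part c) covers the uniform reference on the unit square.

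Part a) is due to \citet{park2018}. For completeness we repeat the argument of \citet{aldroubi2021} and \citet{moosmuller2023}, and we claim no simplification of it. The same two papers prove convexity of the classes in part b). Our explicit hyperplane there follows the description of such classes as half-planes in \citet{diaz2024}, and resembles the normalization by mean and standard deviation in \citet{beckmann2024}.

Part c) strengthens the obstruction of \citet{aldroubi2021}: beyond homotheties one loses separability itself, and not only the composition property. Its proof uses images concentrated near a few points. Related ideas appear in \citet{aldrigo2026}, for barycenters in location-scatter families, and in \citet{contractivity2026}, where it is noted that empirical measures need not form a convex set along generalized geodesics.

\section{Discussion}
\label{sec:discussion}

The proof in Appendix \ref{app:main} dispenses with the composition property, the comparison of convex hulls, and the Hahn--Banach theorem. It uses conditions i) and iii) only to know that $\id\in\HH$. To deduce Theorem \ref{thm:main} from the later literature, one would still have to verify the composition property for $\HH$, which our first step makes possible, and then apply the convexity and separation results. The hyperplane statement of \citet{moosmuller2023} would not apply directly, because a class containing a line of translates is not compact.

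The proof also produces the classifier. If $\HH$ is the set of all translations, then
\begin{equation*}
  w=\big((f_0-\bar p_0)-(g_0-\bar q_0)\big)\sqrt{I_0},
\end{equation*}
where $f_0,g_0$ are the transport maps of the templates and $\bar p_0,\bar q_0$ are their centers of mass. In general, $w$ is the shortest vector in $\hat\PP-\hat\QQ$. Thus $\|w\|$ is the distance between the classes, and no hyperplane has a larger margin than the one in Eq.~\eqref{eq:margin}.

In Theorem \ref{thm:convex}a), by contrast, a hyperplane need not exist. Let $\HH$ be all increasing diffeomorphisms of $\RR$, and let $I_0=p_0$ be uniform on $[0,1]$. The images with transport maps $x+t\mathbf 1_{\{x>1/2\}}$, $t>0$, lie in one class. Their supports are disconnected, so this class does not contain $p_0$. Yet their transforms converge to $\hat p_0$ as $t\to0$.

\subsection{Summary and Conclusions}

As stated, the theorem of Cattell and Rohde is true in every dimension, and it comes down to separating two parallel affine spaces. With non-negative weights, its conclusion holds for all references and templates if and only if $d=1$ or $\HH$ consists of homotheties. For any other group, a guarantee of separation needs further assumptions on the templates or the reference, such as those of \citet{khurana2023}.

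\appendix

\section{Proof of the Linear Separability Property}
\label{app:main}

\paragraph{Step 1: the deformations are translations.}
By i) and iii), $\id\in\HH$. Let $h\in\HH$. By ii), the map $\id+t(h-\id)$ is in $\HH$ for every real $t$. Its Jacobian
\begin{equation*}
  \Id+t\,(J_h(x)-\Id)
\end{equation*}
is thus the Hessian of a convex function, and is positive semidefinite. Since $t$ is arbitrary, the symmetric matrix $J_h(x)-\Id$ has no non-zero eigenvalue. Hence $J_h\equiv\Id$ and $h(x)=x-\mu$ for a constant $\mu$. The set $U$ of all these vectors $\mu$ contains $0$ and is affine by ii), so it is a linear subspace of $\RR^d$.

\paragraph{Step 2: the transformed classes are parallel.}
If $\nabla\phi$ is the transport map of $I$, then $\nabla\phi+\mu$ pushes $I_0$ to $I(\cdot-\mu)$ and is the gradient of the convex function $\phi(x)+\mu\cdot x$. It is therefore the transport map of $I(\cdot-\mu)$. By Eq.~\eqref{eq:lot},
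\begin{equation*}
  \hat\PP=\hat p_0+W,\qquad \hat\QQ=\hat q_0+W,\qquad
  \text{where } W=\{\mu\sqrt{I_0}:\mu\in U\}.
\end{equation*}

\paragraph{Step 3: projection.}
Let $w$ be the component of $\hat p_0-\hat q_0$ orthogonal to the finite-dimensional space $W$. If $w=0$, then $\hat q_0\in\hat\PP$, and injectivity gives $q_0\in\PP$, contrary to assumption. So $w\neq0$. The functional $\langle w,\cdot\rangle$ is constant on $\hat\PP$ and on $\hat\QQ$, and the two constants differ by $\langle w,\hat p_0-\hat q_0\rangle=\|w\|^2$. Taking $\tau$ to be their average gives Eq.~\eqref{eq:margin}. \qed

\section{Proof of Separability for Non-Negative Weights}
\label{app:convex}

By i), $\PP=\{k_\#p_0:k\in\HH\}$. Let $f_0=\nabla\phi$ be the transport map of $p_0$. The map $k\circ f_0$ pushes $I_0$ to $k_\#p_0$. If $d=1$, it is non-decreasing, and so is almost everywhere the derivative of a convex function. If $k(x)=\lambda x+\mu$ is a homothety, it is the gradient of the convex function $\lambda\phi(x)+\mu\cdot x$. In both cases it is the transport map of $k_\#p_0$, so
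\begin{equation}
  \hat\PP=\{(k\circ f_0-\id)\sqrt{I_0}:k\in\HH\},
  \label{eq:orbit}
\end{equation}
and likewise for $\hat\QQ$.

\paragraph{Part a).}
By Eq.~\eqref{eq:orbit} and ii$'$), the sets $\hat\PP$ and $\hat\QQ$ are convex. They are disjoint because the transform is injective.

\paragraph{Part b).}
The translations in $\HH$ form a convex subgroup of $\RR^d$, hence a subspace $U$. If $\HH$ contains nothing else, then ii) holds and Theorem \ref{thm:main} applies.

Otherwise, some member of $\HH$ has ratio different from $1$, and so has a fixed point $c$. Convex combinations of its integer powers give every dilation $x\mapsto c+\lambda(x-c)$ with $\lambda>0$. Any member of $\HH$ becomes a translation when composed with a suitable one of these. Therefore
\begin{equation*}
  \HH=\{x\mapsto c+\lambda(x-c)+\mu:\lambda>0,\ \mu\in U\}.
\end{equation*}
Put $W=\{\mu\sqrt{I_0}:\mu\in U\}$ and $z=(c-\id)\sqrt{I_0}$. Neither $\hat p_0-z$ nor $\hat q_0-z$ lies in $W$, because the transport map of a density is not constant. Let $u$ and $v$ be their components orthogonal to $W$, scaled to have norm one. Then Eq.~\eqref{eq:orbit} becomes
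\begin{equation*}
  \hat\PP=z+(0,\infty)\,u+W,\qquad \hat\QQ=z+(0,\infty)\,v+W.
\end{equation*}
These sets are different, so $u\neq v$ and $\langle u,v\rangle<1$. The vector $w=u-v$ is orthogonal to $W$ and satisfies $\langle w,u\rangle>0>\langle w,v\rangle$. Hence $w$ and $\tau=\langle w,z\rangle$ define a separating hyperplane. \qed

\section{Proof of the Converse for Non-Negative Weights}
\label{app:converse}

We construct $p_0,p_1\in\PP$ whose supports have two connected components, such that the midpoint of their transforms comes from an image whose support has at least three. We use the elementary fact that the gradient $g$ of a convex function is monotone: $(g(x)-g(x'))\cdot(x-x')\geq0$.

\paragraph{Step 1: two directions.}
Let $k\in\HH$ not be a homothety. There are points $y_1,y_2$ such that, with $z_i=k(y_i)$, the vectors
\begin{equation*}
  a=y_1-y_2,\qquad b=z_1-z_2
\end{equation*}
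are linearly independent. Indeed, otherwise every non-zero vector is an eigenvector of $J_k(x)$, so $J_k(x)=\lambda(x)\Id$. The $i$th component of $k$ then depends only on $x_i$, and hence so does $\lambda$. As this holds for every $i$ and $d\geq2$, $\lambda$ is constant. It is positive because $J_k$ is invertible and positive semidefinite, so $k$ would be a homothety.

Choose a unit vector $e$ with $e\cdot a>0>e\cdot b$. The four points $m_{ij}=(y_i+z_j)/2$ are distinct. Fix $\delta>0$ so small that $e\cdot b+2\delta<0$ and the closed balls of radius $\delta$ about the $m_{ij}$ are pairwise disjoint. In particular, $|a|>4\delta$.

\paragraph{Step 2: the images $p_0$ and $p_1$.}
Choose $s$ so that the sets
\begin{equation*}
  A_1=\{x\in K:a\cdot x>s\},\qquad A_2=\{x\in K:a\cdot x<s\}
\end{equation*}
have $\sigma(A_1)=1/3$ and $\sigma(A_2)=2/3$. For $\varepsilon>0$ let
\begin{equation*}
  f=\nabla\Big(\frac{\varepsilon}{2}|x|^2+\max\{y_1\cdot x-s,\ y_2\cdot x\}\Big),
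\end{equation*}
so that $f(x)=y_i+\varepsilon x$ on $A_i$. Then $p_0=f_\#I_0$ is an image with transport map $f$. Its support is the union of the compact convex sets $C_i=y_i+\varepsilon\overline{A_i}$. Take $\varepsilon$ so small that $C_i$ lies within $\delta$ of $y_i$ and $k(C_i)$ lies within $\delta$ of $z_i$. Then $C_1$ and $C_2$ are disjoint, so the support of every member of $\PP$ has exactly two components.

Let $g$ be the transport map of $p_1=k_\#p_0\in\PP$, and put $B_j=g^{-1}(k(C_j))$. The sets $B_1,B_2$ are disjoint and $\sigma(B_j)=\sigma(A_j)$.

\paragraph{Step 3: three of the sets $A_i\cap B_j$ carry mass.}
The masses just computed give $\sigma(A_2\cap B_2)\geq1/3$ and $\sigma(A_1\cap B_2)=\sigma(A_2\cap B_1)$. Suppose that this common value is zero. Since $I_0>0$ on $K$, the point $g(x)$ then lies within $\delta$ of $z_i$ for Lebesgue-almost every $x\in A_i$.

The hyperplane $a\cdot x=s$ meets the interior of $K$. So for a small $t>0$ there is an open ball of points $x$ with $x+te\in A_1$ and $x-te\in A_2$. For almost every such $x$,
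\begin{equation*}
  e\cdot\big(g(x+te)-g(x-te)\big)\leq e\cdot b+2\delta<0.
\end{equation*}
This contradicts the monotonicity of $g$.

\paragraph{Step 4: the image $q_0$.}
The map $m=(f+g)/2$ is the gradient of a convex function. Since $f-\varepsilon\,\id$ and $g$ are monotone,
\begin{equation*}
  |m(x)-m(x')|\geq\frac{\varepsilon}{2}\,|x-x'|
\end{equation*}
for $x,x'$ in a set of full $\sigma$-measure. On that set $m$ has a Lipschitz inverse, so preimages of Lebesgue-null sets are null. Thus $q_0=m_\#I_0$ is a density.

The map $m$ sends $A_i\cap B_j$ into the closed ball of radius $\delta$ about $m_{ij}$. The support of $q_0$ is therefore contained in these four disjoint balls, and by Step 3 it meets at least three of them. It has at least three components, so $q_0\notin\PP$. Finally, $m$ is the transport map of $q_0$ by Theorem \ref{thm:brenier}, which gives Eq.~\eqref{eq:midpoint}. \qed

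\begin{thebibliography}{99}

\bibitem[Aldrigo(2026)]{aldrigo2026}
Aldrigo, P. (2026). On the closure under barycenters of location-scatter families with a normalized generator. arXiv:2610.32446.

\bibitem[Aldroubi et~al.(2021)]{aldroubi2021}
Aldroubi, A., Li, S., \& Rohde, G.~K. (2021). Partitioning signal classes using transport transforms for data analysis and machine learning. \emph{Sampling Theory, Signal Processing, and Data Analysis}, 19. arXiv:2008.03452.

\bibitem[Beckmann et~al.(2024)]{beckmann2024}
Beckmann, M., Beinert, R., \& Bresch, J. (2024). Max-normalized Radon cumulative distribution transform for limited data classification. arXiv:2411.16282.

\bibitem[Brenier(1991)]{brenier1991}
Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. \emph{Communications on Pure and Applied Mathematics}, 44, 375--417.

\bibitem[Cattell and Rohde(2018)]{cattell2018}
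Cattell, L., \& Rohde, G.~K. (2018). Transport-based pattern theory: A signal transformation approach. arXiv:1802.07163.

\bibitem[``Contractivity''(2026)]{contractivity2026}
Contractivity of Wasserstein proximal operators under convexity along generalized geodesics. (2026). arXiv:2612.21134.

\bibitem[D\'iaz Mart\'in et~al.(2024)]{diaz2024}
D\'iaz Mart\'in, R., Medri, I.~V., \& Rohde, G.~K. (2024). Data representation with optimal transport. arXiv:2406.15503.

\bibitem[Khurana et~al.(2023)]{khurana2023}
Khurana, V., Kannan, H., Cloninger, A., \& Moosm\"uller, C. (2023). Supervised learning of sheared distributions using linearized optimal transport. \emph{Sampling Theory, Signal Processing, and Data Analysis}, 21. arXiv:2201.10590.

\bibitem[Kolouri et~al.(2016)]{kolouri2016}
Kolouri, S., Park, S.~R., \& Rohde, G.~K. (2016). The Radon cumulative distribution transform and its application to image classification. \emph{IEEE Transactions on Image Processing}, 25. arXiv:1511.03206.

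\bibitem[Moosm\"uller and Cloninger(2023)]{moosmuller2023}
Moosm\"uller, C., \& Cloninger, A. (2023). Linear optimal transport embedding: Provable Wasserstein classification for certain rigid transformations and perturbations. \emph{Information and Inference}, 12. arXiv:2008.09165.

\bibitem[Park et~al.(2018)]{park2018}
Park, S.~R., Kolouri, S., Kundu, S., \& Rohde, G.~K. (2018). The cumulative distribution transform and linear pattern classification. \emph{Applied and Computational Harmonic Analysis}, 45. arXiv:1507.05936.

\bibitem[Shifat-E-Rabbi et~al.(2024)]{shifat2024}
Shifat-E-Rabbi, M., Pathan, N.~S., Li, S., Zhuang, Y., Rubaiyat, A.~H.~M., \& Rohde, G.~K. (2024). Linear optimal transport subspaces for point set classification. arXiv:2403.10015.

\bibitem[Villani(2003)]{villani2003}
Villani, C. (2003). \emph{Topics in Optimal Transportation}. American Mathematical Society.

\bibitem[Wang et~al.(2013)]{wang2013}
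Wang, W., Slep\v{c}ev, D., Basu, S., Ozolek, J.~A., \& Rohde, G.~K. (2013). A linear optimal transportation framework for quantifying and visualizing variations in sets of images. \emph{International Journal of Computer Vision}, 101, 254--269.

\end{thebibliography}

\end{document}
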